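# Random Caching with Slightly Enlarged Caches Is Order Optimal for All Independent Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with $m$ independent files of arbitrary sizes serves $n$ users over a shared link. The users have arbitrary positive cache sizes. Each requests a random subset of the library, drawn from its own distribution and independently of the other users. We show that, for $0<\varepsilon\le 9$, random uncoded caching with coloring-based delivery and caches enlarged by a factor $1+\varepsilon$ comes within a factor $6.4(1+2/\varepsilon)^2$ of the best expected rate of any code with the original caches. This determines the whole memory-rate region within a factor of 10 in each coordinate. For schemes of this kind the enlargement is necessary, and so is a polynomial dependence on $1/\varepsilon$. Independence is also necessary. With dependent single-file requests, equal files and equal caches, we obtain rate $O(\sqrt{nR^*}/\varepsilon)$ from caches enlarged by $1+\varepsilon\le2$, where $R^*$ is the original optimum. For fixed $\varepsilon<1$, uncoded caching cannot avoid the factor $\sqrt n$.

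## I. Introduction

Caches at the edge of a content distribution network allow one coded transmission to serve many different requests. The users of such a network are far from identical. They have different tastes and devices, they request different amounts of content, and the items they request may overlap. It is therefore natural to ask what should be cached, and what rate is attainable, when no symmetry can be assumed.

In [3], [4], Maddah-Ali and Niesen introduced coded caching and proved its order optimality for worst-case demands. In [1], [2], Ji, Tulino, Llorca and Caire studied the expected rate. They proposed random popularity-based caching with delivery by coloring a conflict graph. They proved that a threshold version, Random LFU, is order optimal for identical users with Zipf demands. An arbitrary common popularity was considered in [5], and Zhang, Lin and Wang obtained a constant gap for it in [6].

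Other assumptions have mostly been relaxed one at a time. Constant gaps are known for multi-level popularity [7], for the worst-case rate with unequal caches [9] or unequal files [10], [11], and for multiple Zipf requests [12]. Overlapping files are treated under uncoded placement in [13].

Less is known when the demand distribution depends on the user. In [14], Chang, Peleato and Wang solved the fully heterogeneous problem for two users and two files. In [15], users are divided into groups with common and group-specific files. For that model, Brunero and Elia [16] determined the worst-case rate within a factor of two among uncoded placements.

In this paper we allow all of these forms of heterogeneity together. Each user requests an arbitrary random subset of the library, and different users request independently. We describe a random caching scheme whose parameters can be chosen by linear programming. We prove that, with any fixed fraction of extra memory, it is within a constant factor of every scheme, including those with nonlinear coding across files. The converse extracts the parameters of the random scheme from the entropies of the competing code. We also show what fails without the extra memory and without independence.

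To our knowledge, no constant-factor result was known in this generality. The constant gaps cited above need no extra memory, so in their special cases they are not implied by ours.

Several ingredients of the converse are classical. Revealing caches and files alternately is the method of [8]. The telescoping over growing sets of caches comes from multilevel diversity coding [17], and a related inequality was applied to caching in [7]. Our nested file sets adapt the principal partition of a polymatroid [18], and our file orders use Edmonds' greedy rule [19]. Selecting users according to their requests appears in [5], [6]. The new step replaces the symmetry of those caching arguments: users are sampled at individual rates, and the effect of each user's own cache is charged to that cache only once over all sampling scales.

## II. Network Model and Problem Formulation

The library $\mathcal F=\{1,\dots,m\}$ consists of independent files. File $W_f$ is uniform on $w_fF$ bits, where $w_f>0$ is rational and $F\to\infty$ through values making these lengths integers. For $A\subseteq\mathcal F$, write $W_A=(W_f)_{f\in A}$ and $w(A)=\sum_{f\in A}w_f$.

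User $u\in\{1,\dots,n\}$ stores an arbitrary function $Z_u$ of the library, of at most $M_uF$ bits, where $M_u>0$. We write $\mathbf M=(M_u)_u$ and $Z_S=(Z_u)_{u\in S}$.

After placement, user $u$ requests a random set $D_u\subseteq\mathcal F$ with a known distribution $q_u$. The set may be empty, and its elements may be correlated in any way. **Unless stated otherwise, $D_1,\dots,D_n$ are independent.** This model includes user-dependent popularity, random activity, multiple requests, layered or overlapping content, and caches shared by fixed disjoint groups of users.

Given $D=(D_u)_u$, the server broadcasts a function $X_D$ of the library, whose length depends on $D$. User $u$ must recover $W_{D_u}$ from $(X_D,Z_u,D)$ with vanishing error probability. The rate is the limiting expected length of $X_D$ divided by $F$. We consider three infima of achievable rates:

- $R^*(\mathbf M)$, over all schemes;
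- $R_{\rm unc}(\mathbf M)$, over schemes whose caches hold uncoded bits;
- $R_{\rm col}(\mathbf M)$, over schemes whose caches hold uncoded packets and whose delivery is by coloring, as in Section III-B.

Thus $R^*\le R_{\rm unc}\le R_{\rm col}$.

## III. Achievable Scheme

### A. Caching Placement Scheme

The placement is specified by a *plan*. A plan has finitely many *pools* $i$, each with a parameter $\gamma_i\ge0$. It also has nonnegative numbers $a_f,x_{f,i},l_{u,f,i},z_{u,i}$ satisfying

$$a_f+\sum_i x_{f,i}=w_f,\qquad l_{u,f,i}\le x_{f,i}.$$

File $f$ is divided into an uncached segment of size $a_f$ and, for each pool $i$, a segment of size $x_{f,i}$. Pool $i$ has size $N_i=\sum_f x_{f,i}$. All segments are cut into packets of $F/B$ bits.

> **Algorithm 1: placement at user $u$.** For each nonempty pool $i$:
>
> 1. Store the first $l_{u,f,i}B$ packets of segment $(f,i)$, for every $f$.
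> 2. Sample and store each packet of the pool independently with probability $p_{u,i}=\min\{1,z_{u,i}/N_i\}$.

Different users sample independently. Step 1 stores content for the user's own use. Step 2 supplies side information, also about files that the user never requests. The *memory* of the plan at user $u$ is

$$\sum_{f,i}l_{u,f,i}+\sum_i z_{u,i}.$$

### B. Coded Multicast Delivery

We use the conflict graph of [1]. It has a vertex for every pair consisting of a user and a packet that the user requests but does not hold. Two vertices are nonadjacent if they have the same packet, or if each of the two users holds the other's packet. All other pairs are adjacent.

The server properly colors this graph and sends, for each color, the XOR of the distinct packets of that color. The rate is the number of colors divided by $B$.

### C. Achievable Expected Rate

Let $t_{u,i}=\sum_{f\in D_u}(x_{f,i}-l_{u,f,i})$. The *cost* of a plan is

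$$\psi=\sum_f a_f+\sum_i\gamma_iN_i+\sum_{u,i}\mathbb E\big[t_{u,i}-\gamma_i z_{u,i}\big]^+ . \tag{1}$$

The first term is naive multicast. The second pays for one coded stream per pool, which delivers up to $\gamma_iz_{u,i}$ to every user $u$ simultaneously. The third is unicast of what remains. Let $\Psi(\mathbf M)$ be the infimum of $\psi$ over plans with memory at most $\mathbf M$.

**Theorem 1.** *For every joint demand distribution with marginals $q_1,\dots,q_n$, independent or not, $R_{\rm col}(\mathbf M)\le\Psi(\mathbf M)$.*

Two plans can be mixed by keeping the pools of both and multiplying their variables $a,x,l,z$ by $\tau$ and $1-\tau$. Cost and memory then mix linearly, so $\Psi$ is convex.

For fixed parameters $\gamma_i$, minimizing (1) is a linear program, and a short list of parameters suffices. Fix an integer $K\ge1$ and modify any plan as follows:

- Move each pool with $\gamma_i>1$ to the uncached segments. This does not raise the cost.
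- Round each $\gamma_i\in(2^{-K},1]$ up to a power of two. This at most doubles the cost.
- Set the remaining $\gamma_i$ to zero. This adds at most $2^{-K}\sum_uM_u$.
- Merge pools with equal parameters. This does not raise the cost.

Hence one linear program with $K+1$ pools finds a plan of cost at most $2\Psi(\mathbf M)+2^{-K}\sum_uM_u$. Its size is polynomial in $n$, $m$, $K$ and the support sizes of the individual $q_u$.

## IV. Order Optimality

**Definition 1.** A family of schemes is *order optimal with slack $\varepsilon$* if its rate with caches $(1+\varepsilon)\mathbf M$ is at most $C(\varepsilon)R^*(\mathbf M)$, where $C(\varepsilon)$ depends on $\varepsilon$ alone.

Our main result is the following. All proofs are in the appendices.

**Theorem 2.** *For all file sizes, all positive cache sizes, all independent demands and $0<\varepsilon\le9$,*

$$\Psi\big((1+\varepsilon)\mathbf M\big)\le 6.4\Big(1+\frac2\varepsilon\Big)^2R^*(\mathbf M). \tag{2}$$

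*In particular, $R^*(10\mathbf M)\le\Psi(10\mathbf M)\le10R^*(\mathbf M)$.*

The slack cannot be removed by a better uncoded placement or a better coloring.

**Theorem 3.** *For every $k\ge1$ there is a network with $n=3^k$ users, unit files, equal caches and independent set-valued demands such that*

$$R^*(\mathbf M)\le2^k,\qquad R_{\rm col}\big((1+\varepsilon)\mathbf M\big)\ge 3^k/4\quad\text{for }0\le\varepsilon\le2^{-k-1}.$$

*Hence uncoded placement with coloring requires $C(\varepsilon)=\Omega(\varepsilon^{-0.58})$, and without slack it can lose a factor $\Omega(n^{0.36})$.*

Finally, we drop independence.

**Theorem 4.** *Suppose that all files have unit size, all caches have size $M$, and each user requests one file, under an arbitrary joint distribution.*

*(a) For $0<\varepsilon\le1$,*

$$R_{\rm col}\big((1+\varepsilon)M\big)\le \frac9\varepsilon\sqrt{nR^*(M)}.$$

*(b) For all integers $m>r\ge2$ there is such a network with $n=\binom mr$, $R^*(1)\le r-1$ and*

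$$R_{\rm unc}(\kappa)\ge\frac{(1-\kappa/r)^2(m-r)}{4\kappa}\qquad\text{for }1\le\kappa<r.$$

With $r=2$, part (b) shows that the factor $\sqrt n$ in (a) is tight for each fixed $\varepsilon<1$. With larger $r$, it shows that no constant enlargement makes uncoded placement order optimal for dependent demands.

## V. Discussions

**The role of Random LFU.** Consider unit files, equal caches $M\ge1$, and independent single requests $d_u$ with user-dependent distributions. Define

$$\Gamma(M)=\min_{\mathcal P\subseteq\mathcal F,\ |L_u|\le M}\ \Big\{\frac{|\mathcal P|}{M}+\sum_u\mathbb P(d_u\notin\mathcal P\cup L_u)\Big\}.$$

This is the cost of a plan in which each user stores a personal list $L_u$ and applies Random LFU to one common list $\mathcal P$. The plan has two pools, with parameters $1/M$ and $0$. We claim that

$$R_{\rm col}(2M)\le\Gamma(M),\qquad \Gamma(16M)\le232\,R^*(M).$$

The first inequality follows from Theorem 1. For the second, take any plan with memory at most $M$ and put

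$$h_f=a_f+\sum_{i:\gamma_i\ge1/(2M)}x_{f,i},\qquad \mathcal P=\{f:h_f\ge\tfrac18\},\qquad L_u=\Big\{f:\sum_i l_{u,f,i}\ge\tfrac18\Big\}.$$

Then $|L_u|\le8M$, and $|\mathcal P|/(8M)$ is at most twice the sum of the first two terms of (1). A request outside $\mathcal P\cup L_u$ needs more than $3/4$ from the pools with $\gamma_i<1/(2M)$. Their streams deliver at most $1/2$, so the request incurs at least $1/4$ of unicast. Thus $\Gamma(8M)\le4\Psi(M)$. Apply this at $2M$ and use (2) with $\varepsilon=1$.

So the scheme of [1] needs only one addition to handle different tastes: a personal list at each user. Up to constants in rate and memory, it is unnecessary to cluster users by taste.

**Consequences without slack.** If storage has a price, as in the content distribution problem of [24], the objective is $R+\sum_u\pi_uM_u$. By Theorem 2, plans minimize it within a factor of 10 for all prices $\pi_u\ge0$.

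At fixed cache sizes, let $R_0=\mathbb E\,w(\bigcup_uD_u)$ be the rate without caches. There is a plan with zero memory and cost

$$\sum_fw_f\min\Big\{1,\sum_u\mathbb P(f\in D_u)\Big\}\le1.6R_0.$$

Mixing it with the plans in (2), at $\varepsilon=(R^*/R_0)^{1/3}$, gives $\Psi(\mathbf M)\le60\,R^*(\mathbf M)^{1/3}R_0^{2/3}$. Whenever any code has an unbounded caching gain, random caching has one with the same memory.

**Unknown correlations.** The cost (1) depends only on the marginals. Theorems 1 and 2 therefore show that independent demands are the hardest demands with given marginals, up to the stated constants in rate and memory.

We have not optimized the constants. The best exponent of $1/\varepsilon$ in (2), which lies between $0.58$ and $2$, remains open.

## Appendix A: Proof of Theorem 1

We adapt the delivery rule of [4]. Fix a plan and a demand $D$. Measure sizes in units of $B$ packets and let $B\to\infty$.

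Give each requested packet of an uncached segment its own color, shared by all users requesting it. This costs at most $\sum_fa_f$.

Now fix a nonempty pool and omit its index. A user with $p_u=1$ misses nothing in it. Any other user $u$ requests a total of $t_u$ outside the part stored in Step 1. Mark the first $\min\{t_u,\gamma z_u\}$ of these packets, independently of the sampling. Give each unmarked vertex its own color, at cost at most $[t_u-\gamma z_u]^+$.

Label a marked vertex of user $u$ by the set $S$ consisting of $u$ and the other users that sampled its packet. We have $\gamma z_u=\gamma Np_u$. By the law of large numbers, with probability tending to one, the marked vertices of $u$ with label $S$ have size at most

$$\gamma z_u\prod_{v\in S\setminus\{u\}}p_v\prod_{v\notin S}(1-p_v)+o(1)=\gamma N\,P(S)+o(1),$$

where $P(S)=\prod_{v\in S}p_v\prod_{v\notin S}(1-p_v)$. Vertices of different users with the same label are nonadjacent. So all vertices labeled $S$ can be colored at cost $\gamma NP(S)+o(1)$. Since $\sum_SP(S)=1$, the marked vertices cost at most $\gamma N+o(1)$.

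With probability tending to one, rounding the segments and discarding any excess over the cache sizes affects only $o(B)$ packets. Give the vertices of those packets separate colors. There are finitely many $D$, so one realization of the placement works for all of them. Averaging over $D$ gives (1). ∎

## Appendix B: A Converse for Arbitrary Codes

Fix a code, and let $\mathcal D$ be the support of the demand distribution. Entropies are normalized by $F$ and are taken over the library only. Demands, user sets and file orders are held fixed inside an entropy and averaged outside it. Put

$$\eta=\sum_f\ \max_{D\in\mathcal D,\ u:\,f\in D_u}H(W_f\mid X_D,Z_u),$$

where an empty maximum is zero. By Fano's inequality, $\eta\to0$ along any sequence of codes with vanishing error probability.

Fix $0<\delta<1$ and numbers $\mu_u>0$ with $\sum_u\mu_u\le\delta$. Choose $J$ such that $2^{J-1}\mu_u\ge1$ for all $u$, and set

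$$s_{u,j}=\min\{1,2^j\mu_u\},\qquad 0\le j\le J.$$

**Lemma 1.** *There are a partition $G_0,\dots,G_J$ of $\mathcal F$, possibly with empty parts, and numbers $\lambda_{u,f}\in[0,w_f]$ such that*

$$\sum_f\lambda_{u,f}\le\frac{M_u}{1-\delta}\quad\text{for every }u, \tag{3}$$

$$\sum_{j<J}2^{-j}w(G_j)\le\frac2\delta\sum_u\mu_uM_u, \tag{4}$$

*and the following holds. Let $(D_u,T_u)$, $1\le u\le n$, be any independent pairs with $D\in\mathcal D$, $T_u\in\{0,\dots,J\}$ and $\mathbb P(T_u\le j)=s_{u,j}$. Then*

$$\mathbb E H(X_D)+\eta\ \ge\ (1-\delta)\sum_j\sum_{f\in G_j}\mathbb E\max_{u:\ f\in D_u,\ T_u\le j}(w_f-\lambda_{u,f}). \tag{5}$$

The time $T_u$ may depend on $D_u$ in any way. Appendix C uses this freedom.

*Proof.* Let $S_j=\{u:T_u\le j\}$. These sets increase with $j$. Steps 1–4 use only their joint law, which is determined by $\mu$.

*Step 1: the partition.* Put $I_j(A)=\mathbb E\,I(Z_{S_j};W_A)$ and $A_0=\emptyset$. For $j=1,\dots,J$, let $A_j$ maximize $I_j(A)-\delta w(A)$ over $A\supseteq A_{j-1}$. Set $A_{J+1}=\mathcal F$ and $G_j=A_{j+1}\setminus A_j$. Then

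$$I_j(A_j\cup A)-I_j(A_j)\le\delta w(A)\qquad(A\subseteq G_j,\ 0\le j\le J), \tag{6}$$

$$I_{j+1}(A_{j+1})-I_{j+1}(A_j)\ge\delta w(G_j)\qquad(0\le j<J). \tag{7}$$

Both follow from maximality, except for (6) at $j=0$. That case holds because $\mathbb P(S_0\ne\emptyset)\le\delta$.

*Step 2: proof of (4).* Let $h_j(A)=2^{-j}\,\mathbb E H(Z_{S_j}\mid W_A)$. Split $S_{j+1}$ into two parts by fair coins. Each part contains the users independently, with probabilities $s_{u,j+1}/2\le s_{u,j}$. Subadditivity and monotonicity of entropy give $h_{j+1}(A)\le h_j(A)$. By (7),

$$\delta\,2^{-j-1}w(G_j)\le h_{j+1}(A_j)-h_{j+1}(A_{j+1})\le h_j(A_j)-h_{j+1}(A_{j+1}).$$

Sum over $j<J$ and use $h_0(\emptyset)\le\sum_u\mu_uM_u$.

*Step 3: a random order of the files.* We order the library by listing $G_0$ first, then $G_1$, and so on. Let $W_{<f}$ denote the files preceding $f$. For a given order within $G_j$, put

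$$y_f=\mathbb E\,I(Z_{S_j};W_f\mid W_{<f}),\qquad f\in G_j.$$

Given weights $\nu_f\ge0$, list $G_j$ by decreasing weight. The chain rule and (6) give

$$\sum_{f\in G_j}\nu_fy_f=\int_0^\infty\big[I_j(A_j\cup\{f\in G_j:\nu_f>t\})-I_j(A_j)\big]\,dt\le\delta\sum_{f\in G_j}\nu_fw_f .$$

By the minimax theorem, there is a random order of $G_j$ under which the mean of $y_f$ is at most $\delta w_f$ for every $f\in G_j$. Choose such orders independently of all the pairs $(D_u,T_u)$.

For a fixed set $S$ of users, let $g_f(S)$ be the mean of $H(W_f\mid Z_S,W_{<f})$ over the order. The function $g_f$ is nonnegative and nonincreasing in $S$. Since the files are independent,

$$\mathbb E\,g_f(S_j)\ge(1-\delta)w_f\qquad(f\in G_j). \tag{8}$$

*Step 4: the effect of a user's own cache.* Fix the order and the sets $S_j$. Every function $Y$ of the library satisfies

$$\sum_j\sum_{f\in G_j}I(Y;W_f\mid Z_{S_j},W_{<f})=\sum_j\big[H(Y\mid Z_{S_j},W_{A_j})-H(Y\mid Z_{S_j},W_{A_{j+1}})\big]\le H(Y). \tag{9}$$

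The inequality follows by telescoping, because $S_j\subseteq S_{j+1}$.

For $f\in G_j$, define

$$\iota_{u,f}=\mathbb E\big[g_f(S_j)-g_f(S_j\cup\{u\})\big],\qquad \lambda_{u,f}=\min\Big\{w_f,\frac{\iota_{u,f}}{1-\delta}\Big\}.$$

Averaging (9) with $Y=Z_u$ gives $\sum_f\iota_{u,f}\le M_u$, which proves (3). By (8) and nonnegativity,

$$\mathbb E\,g_f(S_j\cup\{u\})\ge(1-\delta)(w_f-\lambda_{u,f}). \tag{10}$$

*Step 5: proof of (5).* For $f\in G_j$, let $E_{u,f}$ be the event $\{f\in D_u,\ T_u\le j\}$. On this event,

$$I(X_D;W_f\mid Z_{S_j},W_{<f})\ge H(W_f\mid Z_{S_j},W_{<f})-H(W_f\mid X_D,Z_u).$$

Averaging (9) with $Y=X_D$ therefore gives

$$\mathbb EH(X_D)+\eta\ge\sum_j\sum_{f\in G_j}\mathbb E\Big[g_f(S_j)\,\mathbf 1\Big\{\bigcup_uE_{u,f}\Big\}\Big]. \tag{11}$$

Fix $f\in G_j$ and number the users by increasing $\lambda_{u,f}$. Condition on the event, assumed to have positive probability, that $u$ is the first user for which $E_{u,f}$ occurs. This is an intersection of events concerning single users, so the pairs remain independent.

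Under this conditioning, $u\in S_j$ and the users after $u$ are unaffected. A user $v<u$ belongs to $S_j$ with probability

$$\frac{s_{v,j}-\mathbb P(E_{v,f})}{1-\mathbb P(E_{v,f})}\le s_{v,j}.$$

Thus the conditioned $S_j$ is stochastically contained in the unconditioned $S_j\cup\{u\}$. By monotonicity and (10), the conditional mean of $g_f(S_j)$ is at least $(1-\delta)(w_f-\lambda_{u,f})$. On the same event, the maximum in (5) equals $w_f-\lambda_{u,f}$. Summing over $u$ and substituting in (11) proves (5). ∎

## Appendix C: Proof of Theorem 2

Fix a code and put $R=\mathbb EH(X_D)+\eta$. Let

$$\delta=\frac{\varepsilon}{2+\varepsilon},\qquad\Lambda=\frac{8}{\delta\varepsilon}.$$

Then $1/(1-\delta)=1+\varepsilon/2$, and $\Lambda\ge1$ because $\varepsilon\le9$. Take any positive vector $\mu$, scale it so that $\sum_u\mu_u\le\delta$, and apply Lemma 1. We first construct a plan that meets the $\mu$-weighted sum of the memory constraints.

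View file $f$ as the interval $[0,w_f]$, and cut it at the points $\lambda_{u,f}$ into *pieces* $\sigma$ of length $w_\sigma$. Say that $u$ *keeps* the pieces in $[0,\lambda_{u,f}]$. Let $Y_{u,j}$ be the set of pieces of files in $D_u\cap G_j$ that $u$ does not keep. The intervals $[\lambda_{u,f},w_f]$ of a given file are nested, so (5) reads

$$R\ge(1-\delta)\sum_j\mathbb E\,w\Big(\bigcup_{u:\,T_u\le j}Y_{u,j}\Big). \tag{12}$$

*Step 1: a game at each level.* Fix $j$ and put $\beta_{u,j}=2^{j-1}\mu_u$. The minimizer chooses $\alpha_\sigma\in[0,1]$ for each piece of $G_j$. The maximizer chooses functions $\theta_{u,j}(D_u)\in[0,1]$ with $\mathbb E\theta_{u,j}\le\beta_{u,j}$. The payoff is

$$\sum_\sigma w_\sigma\alpha_\sigma+\sum_u\mathbb E[\theta_{u,j}\,t_{u,j}],\qquad\text{where } t_{u,j}=\sum_{\sigma\in Y_{u,j}}w_\sigma(1-\alpha_\sigma).$$

The payoff is affine in each strategy, and both strategy sets are compact and convex. Fix a saddle point, with value $V_j$. Minimizing over $\alpha$ against the optimal $\theta$ gives

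$$V_j=\sum_\sigma w_\sigma\min\Big\{1,\sum_u b_{u,\sigma}\Big\},\qquad b_{u,\sigma}=\mathbb E\big[\theta_{u,j}\mathbf 1\{\sigma\in Y_{u,j}\}\big]. \tag{13}$$

For a finitely supported random variable $t\ge0$, linear programming duality gives

$$\max_{0\le\theta\le1,\ \mathbb E\theta\le\beta}\mathbb E[\theta t]=\min_{c\ge0}\big(\beta c+\mathbb E[t-c]^+\big),$$

and $c=0$ is a minimizer if $\beta\ge1$. Maximizing over $\theta$ against the optimal $\alpha$ therefore yields numbers $c_{u,j}\ge0$, with $c_{u,J}=0$, such that

$$V_j=\sum_\sigma w_\sigma\alpha_\sigma+U_j+\sum_u\mathbb E[t_{u,j}-c_{u,j}]^+,\qquad U_j=\sum_u\beta_{u,j}c_{u,j}. \tag{14}$$

We use (13) in the converse and (14) to build the plan.

*Step 2: bounding the sum of the values.* Given $D_u$, let user $u$ flag each level $j$ with probability $\theta_{u,j}(D_u)$, using private coins. Let $T'_u$ be its least flagged level, or $J$ if there is none. Since $\sum_{i\le j}\beta_{u,i}\le2^j\mu_u$, we have $\mathbb P(T'_u\le j)\le s_{u,j}$ for all $j$.

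A quantile coupling, again with private coins, gives $T_u\le T'_u$ with $\mathbb P(T_u\le j)=s_{u,j}$. The pairs $(D_u,T_u)$ are independent, so (12) applies. A piece $\sigma$ of $G_j$ lies in the union in (12) with probability at least

$$1-\prod_u(1-b_{u,\sigma})\ge(1-e^{-1})\min\Big\{1,\sum_ub_{u,\sigma}\Big\}.$$

Together with (13), this gives

$$\sum_jV_j\le\frac{e}{e-1}\cdot\frac{R}{1-\delta}. \tag{15}$$

*Step 3: the plan.* Use one pool for each level. For $f\in G_j$, set

$$a_f=\sum_{\sigma\text{ in }f}w_\sigma\alpha_\sigma,\qquad x_{f,j}=w_f-a_f,\qquad l_{u,f,j}=\sum_{\sigma\text{ in }f\text{ kept by }u}w_\sigma(1-\alpha_\sigma),$$

and give $f$ no segment in any other pool. The variable $t_{u,j}$ of (1) is then the one defined in Step 1.

If $U_j=0$, set $\gamma_j=z_{u,j}=0$. This case includes $j=J$ and every empty $G_j$. Otherwise set

$$\gamma_j=\frac{\Lambda U_j}{w(G_j)},\qquad z_{u,j}=\frac{c_{u,j}}{\gamma_j}.$$

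In both cases $\gamma_jz_{u,j}=c_{u,j}$ and $\gamma_jN_j\le\Lambda U_j$. By (14), (15) and $\Lambda\ge1$,

$$\psi\le\Lambda\sum_jV_j\le\frac{4e}{e-1}\Big(1+\frac2\varepsilon\Big)^2R. \tag{16}$$

By (3), $\sum_{f,j}l_{u,f,j}\le(1+\varepsilon/2)M_u$. If $U_j>0$, then

$$\sum_u\mu_uz_{u,j}=\frac{2^{1-j}U_j}{\gamma_j}=\frac{2^{1-j}w(G_j)}{\Lambda}.$$

By (4), the sum of these quantities over $j$ is at most $\frac{4}{\delta\Lambda}\,\mu\cdot\mathbf M=\frac\varepsilon2\,\mu\cdot\mathbf M$. So the memory vector $\mathbf v$ of the plan satisfies

$$\mu\cdot\mathbf v\le(1+\varepsilon)\,\mu\cdot\mathbf M. \tag{17}$$

*Step 4: all memory constraints together.* Let $\mathcal K$ be the set of vectors that dominate the memory of some plan of cost at most $6.4(1+2/\varepsilon)^2R$. Mixing plans shows that $\mathcal K$ is convex.

Since $4e/(e-1)<6.4$, we may apply (16) and (17) with a fixed $\varepsilon'<\varepsilon$ sufficiently close to $\varepsilon$. This shows that $\mathcal K$ is nonempty and that

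$$\inf_{\mathbf v\in\mathcal K}\mu\cdot\mathbf v\le(1+\varepsilon')\,\mu\cdot\mathbf M \tag{18}$$

for every positive $\mu$. The inequality extends to $\mu\ge0$: apply it to $\mu+t\mathbf 1$, use $\mathbf v\ge0$, and let $t\downarrow0$.

Suppose that $(1+\varepsilon)\mathbf M\notin\mathcal K$. Then some $\mu\neq0$ satisfies $\mu\cdot\mathbf v\ge(1+\varepsilon)\mu\cdot\mathbf M$ throughout $\mathcal K$. As $\mathcal K$ is closed upward, $\mu\ge0$, and hence $\mu\cdot\mathbf M>0$. This contradicts (18).

Therefore $\Psi((1+\varepsilon)\mathbf M)\le6.4(1+2/\varepsilon)^2R$. Taking codes whose rates approach $R^*(\mathbf M)$, with $\eta\to0$, proves (2). The last assertion of the theorem follows from $\varepsilon=9$ and Theorem 1. ∎

## Appendix D: Proof of Theorem 3

We force the caches to form an index coding instance in which a linear code [20] beats coloring. Such gaps are known in index coding [21], and the tensor-power device is familiar from the comparison of rank with fooling sets [22].

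Index the users by $\mathbb Z_3^k$, and let $K_u=\{u+e:\ e\in\{0,1\}^k,\ e\ne0\}$. No two users satisfy both $v\in K_u$ and $u\in K_v$. The library has one group of $n$ unit files for each user. User $u$ requests every file in the groups indexed by $K_u$, and one uniformly random file $d_u$ of group $u$. Let $M_u=(2^k-1)n$.

*Upper bound.* Let $u$ store the groups in $K_u$. It can then decode from $\bigoplus_{e\in\{0,1\}^k}W_{d_{u+e}}$. The coefficient matrix of these $n$ sums is $(I+P)^{\otimes k}$, where $P$ is the cyclic shift of order three. Over $\mathbb F_2$ this matrix has rank $2^k$, so $2^k$ transmissions suffice.

*Lower bound.* Fix an uncoded placement with caches $(1+\varepsilon)\mathbf M$ and expected coloring rate $\rho$. The vertices of one user form a clique. Hence $u$ misses a total size of at most $\rho$ in the groups of $K_u$. It therefore stores at most $\varepsilon M_u+\rho\le n/2+\rho$ outside them.

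Call a packet of group $v$ *clean* if it is held only by users $u$ with $v\in K_u$. The library has size $n^2$, so the clean packets have size at least $n(n/2-\rho)$. Each file of group $v$ equals $d_v$ with probability $1/n$. Thus the clean packets of the chosen files have expected total size at least $n/2-\rho$.

Each clean packet of $d_v$ gives a vertex of user $v$. These vertices form a clique, since no two users lie in each other's sets $K_u$. Hence $\rho\ge n/2-\rho$, that is, $\rho\ge n/4$.

The ratio of the two bounds is $(3/2)^k/4$. The final assertions follow from $\log_2(3/2)>0.58$ and $\log_3(3/2)>0.36$. ∎

## Appendix E: Proof of Theorem 4

*(a)* Since $R^*(M)\le n$, we may fix $R\in(R^*(M),2n]$ and a code with $\mathbb EH(X_D)+\eta\le R$. Apply Lemma 1 with $\delta=\varepsilon/(2+\varepsilon)$ and $\mu_u=\delta/n$.

Put $y=\varepsilon\sqrt{R/(8n)}\le1$, and let $\mathcal P$ be the union of the $G_j$ with $2^j\delta/n<y$. All these levels satisfy $j<J$, so (4) gives $w(\mathcal P)\le2ynM/\delta$.

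A constant demand vector has independent components. We may therefore apply (5) to each $D\in\mathcal D$ separately and then average. At the levels outside $\mathcal P$, every user has $T_u\le j$ with probability at least $y$. Hence

$$\mathbb E\sum_{f\notin\mathcal P}\ \max_{u:\,f\in D_u}(1-\lambda_{u,f})\le\frac{R}{(1-\delta)y}.$$

Let $u$ store the first $\lambda_{u,f}$ of each $f\notin\mathcal P$. By (3), this takes at most $(1+\varepsilon/2)M$. The last display bounds the rate of multicasting the missing requested packets of these files.

Treat $\mathcal P$ as one pool with $z_u=\varepsilon M/2$ and $\gamma=2/(\varepsilon M)$. Its stream delivers a whole file to each user, at rate at most $\gamma w(\mathcal P)$ by Appendix A. The total rate is at most

$$\frac{R}{(1-\delta)y}+\frac{4yn}{\delta\varepsilon}=\frac{2(2+\varepsilon)\sqrt{2nR}}{\varepsilon}\le\frac{9\sqrt{nR}}{\varepsilon}.$$

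Now let $R\downarrow R^*(M)$.

*(b)* Index the users by the $r$-subsets of $\mathcal F$. Draw a uniform $(r-1)$-subset $K$. For each $f\notin K$, user $K\cup\{f\}$ requests $f$. Every other user requests the least file of $K$.

Let user $A$ store $\bigoplus_{f\in A}W_f$, in the spirit of the coded placement of [23]. Broadcasting $W_K$ serves everyone, so $R^*(1)\le r-1$.

Now fix an uncoded placement with cache size $\kappa$, in which user $A$ holds a fraction $\pi_{A,f}$ of file $f$. Put

$$\vartheta=1-\frac\kappa r,\qquad k=\Big\lceil\frac{\vartheta(m-r)}{2\kappa}\Big\rceil.$$

Given $K$, draw distinct $f_1,\dots,f_k\notin K$ uniformly. The broadcast and the caches of the $k$ users $K\cup\{f_i\}$ determine all $k$ files. The bits held by none of these users are independent of their caches. By Fano's inequality,

$$H(X_D)\ge\sum_{i=1}^k\Big(1-\sum_{i'=1}^k\pi_{K\cup\{f_{i'}\},\,f_i}\Big)-o(1).$$

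Given $A=K\cup\{f_{i'}\}$, the file $f_i$ is uniform in $A$ if $i=i'$, and uniform outside $A$ otherwise. The corresponding terms have means at most $\kappa/r$ and $\kappa/(m-r)$. The expected rate is therefore at least

$$k\Big(\vartheta-\frac{(k-1)\kappa}{m-r}\Big)\ge\frac{k\vartheta}2\ge\frac{\vartheta^2(m-r)}{4\kappa}.\qquad∎$$
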